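# SHARP ERROR BOUNDS FOR THE SHRINKING PROJECTION METHOD WITH NONVANISHING ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shrinking projection method for a proper lower semicontinuous convex function having a minimizer on a Hilbert space. The metric projections have bounded errors, the resolvents are exact, and the resolvent parameters are bounded away from zero. We estimate the asymptotic residual and objective gap in terms of the measure of noncompactness of the errors. For constant parameters, both estimates are attained in every infinite-dimensional space. For bounded resolvent parameters, the residuals tend to zero under all bounded errors if and only if the identity minus the resolvent is compact. In dimension $N$, the residuals and objective gaps are always summable to the power $(N+1)/2$, and this exponent cannot be lowered.

2020 *Mathematics Subject Classification.* 47H09, 47J25, 47H08, 90C25.

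*Key words and phrases.* Resolvent, shrinking projection method, nonsummable errors, measure of noncompactness.

## 1. Introduction

Let $f$ be a proper lower semicontinuous convex function on a real Hilbert space $H$, and suppose that $S=\operatorname{argmin}_H f$ is nonempty. For $\rho>0$, the resolvent
$$J_\rho x=\operatorname*{argmin}_{z\in H}\Big(\rho f(z)+\frac12\|z-x\|^2\Big)$$
has $S$ as its set of fixed points. Iterating resolvents gives the weakly convergent proximal point algorithm of Martinet [10] and Rockafellar [12]. The shrinking projection method of Takahashi, Takeuchi, and Kubota [13] converges strongly, but it requires projections onto intersections of more and more half-spaces. It is therefore important to know what survives when these projections are inexact.

We consider the following scheme. Fix $u\in H$, $\lambda\in[1/2,1]$, a bounded sequence $\{\delta_n\}$ of nonnegative numbers, and a sequence $\{\rho_n\}$ with $\inf_n\rho_n>0$. Put $C_1=H$ and, for $n\in\mathbb N$, let
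$$
\begin{aligned}
&x_n\in C_n\quad\text{with}\quad \|u-x_n\|^2\le d(u,C_n)^2+\delta_n^2,\\
&y_n=J_{\rho_n}x_n,\\
&C_{n+1}=\{z\in H:\langle x_n-z,x_n-y_n\rangle\ge\lambda\|x_n-y_n\|^2\}\cap C_n .
\end{aligned}\tag{1.1}
$$
These assumptions on $f$, $\lambda$, $\{\delta_n\}$, and $\{\rho_n\}$ are in force throughout the paper. We call any such sequence $\{x_n\}$ an *orbit*, and write
$$D=d(u,S),\qquad \delta_0=\limsup_{n\to\infty}\delta_n,\qquad \delta_*=\liminf_{n\to\infty}\delta_n,\qquad \rho_0=\liminf_{n\to\infty}\rho_n,$$
with $1/\rho_0=0$ if $\rho_0=\infty$. For $\lambda=1/2$, the new half-space is $\{z:\|y_n-z\|\le\|x_n-z\|\}$. Building on his work on nonexpansive mappings [7], Kimura obtained the following result for this case.

**Theorem 1.1** (Kimura [8]). *Every orbit with $\lambda=1/2$ satisfies*
$$\limsup_{n\to\infty}\|x_n-y_n\|\le2\delta_0,\qquad \limsup_{n\to\infty}f(y_n)-\min f\le\frac{8D\delta_0+4\delta_0^2}{\rho_0}.$$
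*When $\delta_0=0$, the orbit converges strongly to the point of $S$ nearest to $u$.*

The first bound is printed as $\delta_0$ in [8, Theorem 3.1], whereas the proof there gives $2\delta_0$. Remark 3.4 below shows that the printed bound fails in general.

The case $\lambda=1$ is the Hilbert space form of a scheme of Ibaraki [4], whose residual bound is $\delta_0$ in our normalization. Ibaraki and Saejung [6] developed estimates of this kind for cutter type mappings on Banach spaces. Takeuchi [14] and Ibaraki [5] proved strong convergence under a different rule for choosing the inexact points. Nonsummable errors in the resolvent itself, which we do not consider, are treated by Zaslavski [15] and by Le, Mordukhovich, and Théra [9].

In this paper we determine the worst-case asymptotic residual and objective gap of (1.1). They are governed by the Hausdorff measure of noncompactness $\eta\le\delta_0$ of the errors $x_n-P_{C_n}u$. For the scheme of Theorem 1.1, with no further hypothesis, our bounds imply
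$$\limsup_{n\to\infty}\|x_n-y_n\|\le\sqrt2\,\eta$$
and
$$\limsup_{n\to\infty}f(y_n)-\min f\le\frac1{\rho_0}\min\Big\{D\eta+\frac{\delta_0^2}4,\ \ (D+\delta_0)\eta,\ \ D\delta_*+\frac{5\delta_0^2}4\Big\}.$$
Thus relatively compact errors of any size leave no asymptotic gap. If the tolerances tend to zero merely along a subsequence, the gap is at most quadratic in $\delta_0$, instead of linear.

Section 3 gives the exact bounds and the examples attaining them. Section 4 characterizes the functions for which bounded errors do not prevent convergence. Section 5 gives the sharp rate in finite dimensions.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The standard facts recalled here can be found in [1].

A mapping $T:H\to H$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y\in H$. It is *compact* if it maps bounded sets to relatively compact sets. Both $J_\rho$ and $I-J_\rho$ are firmly nonexpansive. We have $y=J_\rho x$ if and only if $(x-y)/\rho\in\partial f(y)$, that is,
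$$\rho\,(f(y)-f(z))\le\langle x-y,y-z\rangle\qquad(z\in\operatorname{dom}f).\tag{2.1}$$
Hence, if $y=J_\rho x$ and $g=(x-y)/\rho$, then
$$J_1(y+g)=y,\qquad (I-J_1)(y+g)=g.\tag{2.2}$$

The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies
$$\|z-P_Cu\|^2\le\|u-z\|^2-\|u-P_Cu\|^2\qquad(z\in C).\tag{2.3}$$
If $z_n\rightharpoonup z$ and $\|z_n-z\|\to t$, then
$$\|z_n-c\|^2\to t^2+\|z-c\|^2\qquad(c\in H).\tag{2.4}$$

The *Hausdorff measure of noncompactness* $\chi(B)$ of a bounded set $B$ is the infimum of all $r>0$ such that finitely many balls of radius $r$ cover $B$. It vanishes exactly when $B$ is relatively compact.

For an orbit of (1.1), put
$$v_n=x_n-y_n,\qquad \Delta_n=f(y_n)-\min f,\qquad C_0=\bigcap_{n\in\mathbb N}C_n,$$
$$p_n=P_{C_n}u\ \ (n\ge0),\qquad p=P_Su,\qquad \eta=\chi(\{x_n-p_n:n\in\mathbb N\}).$$
The next lemma collects elementary properties of the scheme; compare the proof of [8, Theorem 3.1].

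**Lemma 2.1.** *We have $S\subset C_0$, so the scheme is well defined. Moreover, $p_n\to p_0$, $\|p_0-p\|\le D$, $\|x_n-p_n\|\le\delta_n$, and $\eta\le\delta_0$. Every weak cluster point of $\{x_n\}$ lies in $C_0$, and*
$$0\le\rho_n\Delta_n\le\langle v_n,x_n-p\rangle-\|v_n\|^2,\qquad \|v_n\|\le\|x_n-p\|\le D+\delta_n.\tag{2.5}$$

*Proof.* For $z\in S$, (2.1) gives $0\le\rho_n\Delta_n\le\langle v_n,x_n-z\rangle-\|v_n\|^2$. Since $\lambda\le1$, induction shows that each closed convex set $C_n$ contains $S$. We also obtain the first part of (2.5) and $\|v_n\|\le\|x_n-p\|$.

Taking $z=x_n$ in (2.3) gives $\|x_n-p_n\|\le\delta_n$, and hence $\eta\le\delta_0$. Since $P_{C_n}p=p$, we have $\|p_n-p\|\le D$ for all $n\ge0$. This completes (2.5).

The numbers $\|u-p_n\|$, $n\ge1$, are nondecreasing and at most $d(u,C_0)$. By (2.3) with $z=p_m$, $m>n$, the sequence $\{p_n\}$ is Cauchy. Its limit lies in $C_0$ and is within $d(u,C_0)$ of $u$, so it equals $p_0$. Finally, each $C_k$ is weakly closed and contains $x_n$ for $n\ge k$. □

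**Lemma 2.2.** *Let $T:H\to H$ be firmly nonexpansive and let $q\in H$. If $T(q+e_k)\to Tq$ whenever $e_k\rightharpoonup0$, then $T$ is compact.*

*Proof.* Let $x\in H$, $e_k\rightharpoonup0$, and $\tau>0$. Monotonicity of $T$ gives
$$\langle T(x+e_k)-T(q+(1+\tau)e_k),\,x-q-\tau e_k\rangle\ge0.$$
Since $T(q+(1+\tau)e_k)\to Tq$, we get
$$\tau\limsup_{k\to\infty}\langle T(x+e_k),e_k\rangle\le\Big(\|x-q\|+\sup_k\|e_k\|\Big)\|x-q\|.$$
As $\tau$ is arbitrary, this upper limit is nonpositive. The inequality
$$\|T(x+e_k)-Tx\|^2\le\langle T(x+e_k)-Tx,e_k\rangle$$
then gives $T(x+e_k)\to Tx$. Every bounded sequence has a weakly convergent subsequence, so $T$ is compact. □

## 3. Estimating the asymptotic error

In this section we obtain the worst-case bounds. The idea is to split both $x_n$ and $v_n$ into a weak limit and a weakly null part, and to test the $n$th half-space at the weak limit of $\{x_n\}$.

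**Lemma 3.1.** *Every subsequence of an orbit has a further subsequence along which*
$$\delta_n\to\delta',\quad x_n\rightharpoonup x,\quad v_n\rightharpoonup w,\quad \|x_n-x\|\to t,\quad\|v_n-w\|\to a,$$
*and, with $s=\|x-p_0\|$ and $b=\|w\|$,*
$$s^2+t^2\le\delta'^2,\qquad a\le t\le\eta,\qquad\lambda(a^2+b^2)\le at,\tag{3.1}$$
$$\lim\|v_n\|^2=a^2+b^2\le(D+s)^2+t^2,\tag{3.2}$$
$$\limsup\rho_n\Delta_n\le b(D+s-b)+a(t-a).\tag{3.3}$$

*Proof.* By (2.5), the sequences $\{x_n\}$, $\{v_n\}$, $\{\rho_n\Delta_n\}$, and $\{\Delta_n\}$ are bounded. We pass to a subsequence along which the stated limits exist, $\rho_n\to\rho\in\,]0,\infty]$, and $\langle v_n,x_n-x\rangle\to\gamma$.

The errors $x_n-p_n$ converge weakly to $x-p_0$, and their distances from this point tend to $t$. Thus (2.4) with $c=0$ gives $s^2+t^2\le\delta'^2$. For $r>\eta$, some ball of radius $r$ contains infinitely many terms of this subsequence of errors. Applying (2.4) to its center gives $t\le r$. Hence $t\le\eta$.

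By (2.4), $\|v_n\|^2\to a^2+b^2$. Since $x\in C_0\subset C_{n+1}$, we have $\lambda\|v_n\|^2\le\langle v_n,x_n-x\rangle$. Therefore
$$\lambda(a^2+b^2)\le\gamma=\lim\langle v_n-w,x_n-x\rangle\le at.$$

To prove $a\le t$, put $y=x-w$. Then $y_n\rightharpoonup y$ and $f(y)\le\liminf f(y_n)<\infty$. We claim that
$$\liminf\rho_n(f(y_n)-f(y))\ge0.$$
This is clear if $\rho<\infty$. If $\rho=\infty$, then $\Delta_n\to0$, so $y\in S$ and every term is nonnegative. Now (2.1) gives
$$0\le\lim\langle v_n,y_n-y\rangle=\lim\big(\langle v_n,x_n-x\rangle-\langle v_n,v_n-w\rangle\big)=\gamma-a^2.$$
Thus $a^2\le at$, and (3.1) is proved.

Finally, $\|x-p\|\le D+s$. By (2.4) and (2.5),
$$a^2+b^2\le\lim\|x_n-p\|^2\le(D+s)^2+t^2$$
and
$$\limsup\rho_n\Delta_n\le\gamma+\langle w,x-p\rangle-a^2-b^2\le at+b(D+s)-a^2-b^2.$$
These are (3.2) and (3.3). □

For $D\ge0$ and $0\le\eta\le\delta$, consider the compact set
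$$\Omega=\{(s,t,a,b)\in[0,\infty[^4:\ s^2+t^2\le\delta^2,\ a\le t\le\eta,\ \lambda(a^2+b^2)\le at\}$$
and the nonincreasing function
$$\ell(t)=\Big(D^2+\delta^2+2D\sqrt{\delta^2-t^2}\Big)^{1/2}\qquad(0\le t\le\delta).$$
On $\Omega$ we have $(D+s)^2+t^2\le\ell(t)^2$, with equality when $s^2+t^2=\delta^2$. Define
$$R_\lambda(D,\delta,\eta)=\max_{0\le t\le\eta}\min\Big\{\frac t{\sqrt\lambda},\ \ell(t)\Big\},$$
$$G_\lambda(D,\delta,\eta)=\max_\Omega\big(b(D+s-b)+a(t-a)\big).$$
Both are nondecreasing in $\eta$.

For $\lambda=1/2$, the second maximum reduces to one variable:
$$G_{1/2}(D,\delta,\eta)=\max_{0\le t\le\eta}t\,(\ell(t)-t).\tag{3.4}$$
Indeed, put $c=t-a$ and $r=\sqrt{b^2+c^2}$. The last constraint of $\Omega$ becomes $r\le t$, and the objective equals
$$b(D+s)+ct-r^2\le r(\ell(t)-r)\le r(\ell(r)-r).$$
Conversely, for $0<t\le\eta$, the choice $s=\sqrt{\delta^2-t^2}$ and $(b,c)=t(D+s,t)/\ell(t)$ is feasible and gives the value $t(\ell(t)-t)$.

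For general $\lambda$, the constraints give $\lambda b^2\le at-\lambda a^2\le t^2/(4\lambda)$. Hence $b\le t/(2\lambda)$ and
$$b(D+s-b)+a(t-a)\le\frac{Dt}{2\lambda}+\frac{s^2+t^2}4.\tag{3.5}$$
Since also $G_\lambda\le G_{1/2}$ and $\ell\le D+\delta$, we obtain
$$G_\lambda(D,\delta,\eta)\le\min\Big\{\frac{D\eta}{2\lambda}+\frac{\delta^2}4,\ (D+\delta)\eta\Big\}.\tag{3.6}$$

**Theorem 3.2.** *Let $f$ be a proper lower semicontinuous convex function on $H$ with $S\neq\emptyset$. Let $\lambda\in[1/2,1]$, let $\{\delta_n\}$ be bounded and nonnegative, and let $\inf_n\rho_n>0$. Then every orbit of (1.1) satisfies*
$$\limsup_{n\to\infty}\|x_n-y_n\|\le R_\lambda(D,\delta_0,\eta)\le\frac\eta{\sqrt\lambda},\tag{3.7}$$
$$\limsup_{n\to\infty}\rho_n\big(f(y_n)-\min f\big)\le G_\lambda(D,\delta_0,\eta),\tag{3.8}$$
*and*
$$\limsup_{n\to\infty}f(y_n)-\min f\le\frac1{\rho_0}\Big(\frac{D\delta_*}{2\lambda}+\frac{\delta_*^2+(\delta_0+\delta_*)^2}4\Big).\tag{3.9}$$
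*If $\eta=0$, then $f(y_n)\to\min f$ and $d(x_n,S)\to0$. If $\delta_*=0$, then $P_{C_n}u\to P_Su$ and $\limsup_n\|x_n-P_Su\|\le\delta_0$.*

*Proof.* Apply Lemma 3.1 to a subsequence realizing the upper limit in (3.7). By (3.1), the resulting point $(s,t,a,b)$ belongs to $\Omega$ with $\delta=\delta_0$, and $a^2+b^2\le t^2/\lambda$. By (3.2), $a^2+b^2\le\ell(t)^2$. This proves (3.7). In the same way, (3.3) proves (3.8).

For (3.9), apply Lemma 3.1 to a subsequence on which $\delta_n\to\delta_*$. Let $y$ be the corresponding weak limit of $\{y_n\}$. Weak lower semicontinuity, (3.3), and (3.5) give
$$f(y)-\min f\le\frac1{\rho_0}\Big(\frac{D\delta_*}{2\lambda}+\frac{\delta_*^2}4\Big).\tag{3.10}$$
Since $p_0\in C_{n+1}$ and $\lambda\ge1/2$, we have
$$\|y_n-p_0\|\le\|x_n-p_0\|\le\delta_n+\|p_n-p_0\|.$$
Hence $\|y-p_0\|\le\delta_*$. Along the whole sequence it follows that $\limsup_n\|x_n-y\|\le\delta_0+\delta_*$. We now use $y$ as the comparison point in (2.1):
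$$\rho_n(f(y_n)-f(y))\le\langle v_n,x_n-y\rangle-\|v_n\|^2\le\frac14\|x_n-y\|^2.$$
Together with (3.10), this gives (3.9).

Suppose that $\eta=0$. Then $v_n\to0$ and $\Delta_n\to0$ by (3.6)–(3.8). The orbit is relatively compact, and each of its cluster points is a minimizer by lower semicontinuity. Thus $d(x_n,S)\to0$.

Suppose that $\delta_*=0$. Then the point $y$ above equals $p_0$, and it lies in $S$ by (3.10). Since $S\subset C_0$, we get $p_0=P_Su$. The remaining assertions follow from Lemma 2.1. □

The last assertion contains the strong convergence in Theorem 1.1. We next show that $R_\lambda$ and $G_\lambda$ are the exact worst-case values.

**Theorem 3.3.** *Let $H$ be infinite-dimensional, $\lambda\in[1/2,1]$, $D\ge0$, $0\le\bar\eta\le\delta$, and $\rho>0$. Consider all $f$ and $u$ with $d(u,S)=D$, and all their orbits with $\delta_n=\delta$, $\rho_n=\rho$, and $\eta\le\bar\eta$. One of these orbits satisfies*
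$$\|x_n-y_n\|\to R_\lambda(D,\delta,\bar\eta),$$
*and one of them satisfies*
$$\rho\,(f(y_n)-\min f)\to G_\lambda(D,\delta,\bar\eta).$$

*Proof.* If $\bar\eta=0$, both values are zero, and any orbit with exact projections will do. Assume that $\bar\eta>0$, and let $\Omega$ correspond to $(\delta,\bar\eta)$. Let $h,e_1,e_2,\dots$ be orthonormal, and let $Q$ be the orthogonal projection onto $h^\perp$.

Take $(s,t,a,b)\in\Omega$ such that
$$b\le D+s,\qquad\text{and}\qquad b>0\ \text{ if }D>0.\tag{3.11}$$
Define
$$f(z)=\frac{b|\langle z,h\rangle|+a\|Qz\|}\rho,\qquad u=Dh,\qquad x_n=(D+s)h+te_n.\tag{3.12}$$
If $D>0$, then $b>0$, which forces $a>0$ and $S=\{0\}$. If $D=0$, then $u\in S$. In both cases $d(u,S)=D$. Computing the resolvent separately on $\mathbb Rh$ and $h^\perp$, we find
$$y_n=(D+s-b)h+(t-a)e_n,\qquad v_n=bh+ae_n.$$
For $m>n$,
$$\langle x_n-x_m,v_n\rangle=at\ge\lambda\|v_n\|^2,\qquad\langle x_n-u,v_n\rangle=bs+at\ge\lambda\|v_n\|^2.$$
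Hence $x_n\in C_n$ and $p_n=u$ for all $n$. The errors $sh+te_n$ have norm at most $\delta$ and lie in a ball of radius $t\le\bar\eta$. Thus $\{x_n\}$ is an orbit of the required class, with
$$\|v_n\|^2=a^2+b^2,\qquad\rho\Delta_n=b(D+s-b)+a(t-a).$$

To attain $G_\lambda$, it suffices to check that a maximizer in its definition satisfies (3.11). If $b>D+s$, replacing $b$ by $D+s$ preserves feasibility and increases the objective. If $D>0$ and $b=0$, the objective is at most $\bar\eta^2/4$, while $(0,\bar\eta,\bar\eta/2,b')$ is feasible and gives more for small $b'>0$. So (3.11) holds.

To attain $R_\lambda$ when $\lambda<1$, let $t>0$ be a maximizer in its definition and take
$$s=\sqrt{\delta^2-t^2},\qquad a=t,\qquad b=\min\{D+s,\ t\sqrt{1/\lambda-1}\}.$$
This point lies in $\Omega$, satisfies (3.11), and has $a^2+b^2=\min\{\ell(t)^2,t^2/\lambda\}$.

When $\lambda=1$, we have $R_1=\bar\eta$. Let $f$ be the indicator function of $\{0\}$, and put $x_1=u=Dh$ and $x_n=\bar\eta e_n$ for $n\ge2$. Then $y_n=0$ and the $n$th half-space is $\{z:\langle z,x_n\rangle\le0\}$. For $n\ge2$, it follows that $x_n\in C_n$, $p_n=0$, $\|u-x_n\|^2=D^2+\bar\eta^2$, and $\|v_n\|=\bar\eta$. This is the required orbit. □

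**Remark 3.4.** Comparing the increasing function $\sqrt2\,t$ with $\ell(t)$ gives
$$R_{1/2}(D,\delta,\delta)=\begin{cases}\big(D+\sqrt{2\delta^2-D^2}\big)/\sqrt2&(D\le\delta),\\ \sqrt2\,\delta&(D\ge\delta).\end{cases}$$
This exceeds $\delta$ whenever $D,\delta>0$. So the optimal residual constant in Theorem 1.1 is $\sqrt2$, strictly between the printed constant $1$ and the proved constant $2$.

The points $(0,\delta,\delta/(2\lambda),\delta/(2\lambda))$ and $(0,\delta,\delta/2,0)$ of $\Omega$, together with (3.6), give
$$G_\lambda(D,\delta,\delta)\ge\frac{D\delta}{2\lambda}-\delta^2,\qquad G_\lambda(0,\delta,\delta)=\frac{\delta^2}4.$$
Hence the coefficients $8$ and $4$ in Theorem 1.1 can be replaced by $1$ and $1/4$, and neither can be lowered further.

**Remark 3.5.** Let $H$ be infinite-dimensional and $\rho_n=\rho$. For any $D$ and any prescribed bounded tolerances with $\delta_n\ge\delta_*$ for all $n$, the bound (3.9) is within a factor $7$ of the worst case. Indeed, its right-hand side is at most
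$$\frac1\rho\Big(D\delta_*+\frac{5\delta_0^2}4\Big)\le\frac7\rho\max\Big\{\frac{D\delta_*}2,\frac{\delta_0^2}4\Big\}.$$
The point $(0,\delta_*,\delta_*/2,\delta_*/2)$ shows that $G_\lambda(D,\delta_*,\delta_*)\ge D\delta_*/2$, so Theorem 3.3 accounts for the first term. For the second, assume that $\delta_0>0$, and take $f=\delta_0\|\cdot\|/(2\rho)$ and $\|u\|=D$. Put $x_n=p_n+\delta_ne_n$, where $e_n$ is a unit vector orthogonal to $u,p_n,v_1,\dots,v_{n-1}$. This is an orbit with $\|x_n\|\ge\delta_n$. Hence $\rho\Delta_n\ge(\delta_0/2)(\delta_n-\delta_0/2)$, and $\limsup_n\rho\Delta_n\ge\delta_0^2/4$.

## 4. Approximating a minimizer under arbitrary bounded errors

In this section we fix $f$ and ask when the hypothesis $\delta_0=0$ can be dropped without restricting the errors. The necessity parts of both theorems rest on one construction.

**Lemma 4.1.** *Let $T$ be $J_1$ or $I-J_1$, and suppose that $T$ is not compact. Then, for each $\lambda\in[1/2,1]$ and $u\in S$, there is an orbit with $\rho_n=1$ and constant tolerances such that $\{Tx_n\}$ has no strongly convergent subsequence.*

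*Proof.* By Lemma 2.2, there are $e_k\rightharpoonup0$ and $c>0$ with $\|T(u+e_k)-Tu\|\ge2c$ for all $k$. Put $\delta_n=\sup_k\|e_k\|$ and $k_0=0$.

Given $x_1,\dots,x_{n-1}$, let $V_n=\operatorname{span}\{v_1,\dots,v_{n-1}\}$. Since $V_n$ is finite-dimensional, there is $k_n>k_{n-1}$ with $\|P_{V_n}e_{k_n}\|\le\min\{c,1/n\}$. Put
$$x_n=u+e_{k_n}-P_{V_n}e_{k_n}.$$
We have $u\in C_n$, and $x_n-u$ is orthogonal to the normals of all half-spaces defining $C_n$. Thus $x_n\in C_n$. Also $\|x_n-u\|\le\delta_n$, so we obtain an orbit. It satisfies $x_n\rightharpoonup u$ and
$$c^2\le\|Tx_n-Tu\|^2\le\langle Tx_n-Tu,x_n-u\rangle.$$
The right-hand side would tend to zero along any subsequence on which $\{Tx_n\}$ converges strongly. □

**Theorem 4.2.** *For each $\lambda\in[1/2,1]$, the following are equivalent:*

(a) *$I-J_1$ is compact;*

(b) *$\|x_n-y_n\|\to0$ for every $u$, every bounded $\{\delta_n\}$, every $\{\rho_n\}$ with $0<\inf_n\rho_n\le\sup_n\rho_n<\infty$, and every orbit.*

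*Under* (a), *every orbit satisfies $f(y_n)\to\min f$, even if $\{\rho_n\}$ is unbounded.*

*Proof.* Lemma 4.1 shows that (b) implies (a).

Assume (a). By (2.2) and (2.5), the sequence $\{v_n/\rho_n\}$ is relatively compact. Apply Lemma 3.1 to any subsequence on which $\{\rho_n\}$ is bounded. There $\{v_n\}$ is relatively compact, so $a=0$. Then (3.1) gives $b=0$, and (3.2) and (3.3) give $v_n\to0$ and $\Delta_n\to0$ along the extracted subsequence. This proves (b). On a subsequence with $\rho_n\to\infty$, we have $\Delta_n\to0$ by (2.5). The last assertion follows. □

For example, (a) holds for $f=\varphi\circ K$, where $K$ is a compact linear operator into a Hilbert space and $\varphi$ is convex and Lipschitz on bounded sets. Indeed, $(I-J_1)x\in K^*\partial\varphi(KJ_1x)$. This covers solvable least squares problems with a compact operator.

Compactness of the resolvent itself separates Ibaraki's half-spaces from Kimura's.

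**Theorem 4.3.** *For $\lambda=1$, the following are equivalent:*

(a) *$J_1$ is compact;*

(b) *for every $u$, every bounded $\{\delta_n\}$, every $\{\rho_n\}$ with $\inf_n\rho_n>0$, and every orbit, the sequence $\{y_n\}$ is relatively compact, $f(y_n)\to\min f$, and $d(y_n,S)\to0$.*

*If $H$ is infinite-dimensional and $\lambda\in[1/2,1[$, then* (a) *does not imply* (b).

*Proof.* Again, Lemma 4.1 shows that (b) implies (a).

Assume (a). By (2.2) and (2.5), $\{y_n\}$ is relatively compact. Along any subsequence given by Lemma 3.1, we therefore have $y_n\to x-w$, and hence $a=t$. With $\lambda=1$, (3.1) gives $t^2+b^2\le t^2$, so $b=0$. The right-hand side of (3.3) is then zero. It follows that $\Delta_n\to0$ along the whole sequence. Relative compactness and lower semicontinuity give $d(y_n,S)\to0$.

Now let $\lambda<1$, and let $h,e_1,e_2,\dots$ be orthonormal. Put $b=\sqrt{1/\lambda-1}$. Define $f(\tau h)=b|\tau|$ on $\mathbb Rh$ and $f=+\infty$ elsewhere. Then $J_1$ is compact and $S=\{0\}$. Take $u=2bh$, $\delta_n=\rho_n=1$, and $x_n=u+e_n$. We have $v_n=bh+e_n$ and
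$$\langle x_n-x_m,v_n\rangle=1=\lambda\|v_n\|^2\qquad(m>n).$$
Thus $\{x_n\}$ is an orbit, but $y_n=bh\notin S$ for all $n$. □

By (2.1), the resolvent is compact whenever all the sets $\{z:f(z)\le c,\ \|z\|\le c\}$ are compact. An example is the Dirichlet energy on $L^2(U)$ with domain $H_0^1(U)$, where $U$ is a bounded open subset of a Euclidean space. If such a function has a unique minimizer, then for $\lambda=1$ the points $y_n$ converge strongly to it under arbitrary bounded errors.

## 5. The rate of approximation in finite dimensions

If $\dim H<\infty$, then $\eta=0$ for every orbit, so Theorem 3.2 already gives convergence of the values. We now determine its rate. The upper bound uses volumes of spherical caps, an idea familiar from the approximation of convex bodies by Dudley [3] and by Bronshtein and Ivanov [2]. The lower bound uses separated points on spheres, in the spirit of the classical example for Kelley's cutting plane method [11, Section 3.3].

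**Theorem 5.1.** *Let $\dim H=N\in\mathbb N$, $\sigma=(N+1)/2$, and $M=D+\sup_n\delta_n$. Every orbit satisfies*
$$\Big(\sum_{n=1}^\infty\|x_n-y_n\|^\sigma\Big)^{1/\sigma}\le\frac{8M}\lambda,\qquad\Big(\sum_{n=1}^\infty(\rho_n\Delta_n)^\sigma\Big)^{1/\sigma}\le\frac{8M^2}\lambda.$$
*In particular, for each $n$ there is $k\le n$ such that*
$$\|x_k-y_k\|\le\frac{8M}{\lambda\,n^{2/(N+1)}},\qquad f(y_k)-\min f\le\frac{8M^2}{\lambda\rho_k\,n^{2/(N+1)}}.$$

*Proof.* By (2.5), $\|v_n\|\le\|x_n-p\|\le M$ and $\rho_n\Delta_n\le M\|v_n\|$. It therefore suffices to prove the first inequality, and we may assume that $M>0$.

For each $n$ with $v_n\ne0$, put $\nu_n=v_n/\|v_n\|$ and $h_n=\lambda\|v_n\|\in\,]0,M]$. Consider the cap
$$K_n=\{z\in H:\|z-x_n\|\le M,\ \langle z-x_n,\nu_n\rangle>M-h_n\}.$$
If $m>n$, then $x_m\in C_{n+1}$, so $\langle x_m-x_n,\nu_n\rangle\le-h_n$. Every $z\in K_m$ thus satisfies $\langle z-x_n,\nu_n\rangle\le M-h_n$. Hence the caps are pairwise disjoint. They all lie in the ball with center $p$ and radius $2M$.

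Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$, with $\omega_0=1$. The closure of $K_n$ contains a cone of height $h_n$ and base radius $(2Mh_n-h_n^2)^{1/2}\ge(Mh_n)^{1/2}$. Comparing volumes, we get
$$\sum_n\frac{\omega_{N-1}}N\,(Mh_n)^{(N-1)/2}h_n\le\omega_N(2M)^N.$$
Since $\omega_N\le2\omega_{N-1}$ and $N\le2^\sigma$, it follows that
$$\sum_n(h_n/M)^\sigma\le N2^{N+1}\le8^\sigma.$$
This proves the first inequality. □

The next theorem shows that the exponent is optimal. For $\delta_n=\delta\ge2D$ and $\rho_n=1$, the two rates are also optimal up to factors independent of $N$ and $n$.

**Theorem 5.2.** *Let $\dim H=N\in\mathbb N$, $\sigma=(N+1)/2$, $\lambda\in[1/2,1]$, $\delta_n=\delta>0$, $\rho_n=1$, and $\|u\|\le\delta/2$.*

(i) *For each $n$, there are a Lipschitz convex function with $S=\{0\}$ and an orbit such that*
$$\min_{k\le n}\|x_k-y_k\|\ge\frac{\delta}{18\,n^{2/(N+1)}},\qquad\min_{k\le n}\Delta_k\ge\frac{\delta^2}{108\,n^{2/(N+1)}}.$$

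(ii) *There are a Lipschitz convex function with $S=\{0\}$ and a single orbit such that*
$$\sum_n\|x_n-y_n\|^\tau=\sum_n\Delta_n^\tau=\infty\qquad\text{for all }\tau\in\,]0,\sigma[.$$

*Proof.* Let $\{\varepsilon_j\}$ be positive and nonincreasing, with sum at most $\delta/2$, and put $t_j=\sum_{i\ge j}\varepsilon_i$. Let $\varphi$ be the continuous function on $[0,\infty[$ with $\varphi(0)=0$, slope $\varepsilon_j$ on $[t_{j+1},t_j]$, and slope $\varepsilon_1$ on $[t_1,\infty[$. Then $f=\varphi(\|\cdot\|)$ is Lipschitz and convex, with $S=\{0\}$. For every unit vector $\theta$ we have $\varepsilon_j\theta\in\partial f(t_{j+1}\theta)$. Hence
$$J_1(t_j\theta)=t_{j+1}\theta,\qquad(I-J_1)(t_j\theta)=\varepsilon_j\theta,\qquad f(t_{j+1}\theta)=\sum_{i>j}\varepsilon_i^2.\tag{5.1}$$

Put $r_j=(2\varepsilon_j/t_j)^{1/2}$. There is a finite set $\Theta_j$ of unit vectors with mutual distances at least $r_j$ and
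$$|\Theta_j|\ge r_j^{-(N-1)}=\Big(\frac{t_j}{2\varepsilon_j}\Big)^{\sigma-1}.\tag{5.2}$$
For $N=1$, one vector suffices. For $N\ge2$, take a maximal $r_j$-separated subset of the unit ball of $\mathbb R^{N-1}$. The balls of radius $r_j$ about its points cover the unit ball, which gives the cardinality bound. Lifting it to the upper hemisphere does not decrease distances.

Let $\{x_n\}$ list the points of $t_1\Theta_1$, then those of $t_2\Theta_2$, and so on. Suppose that $x_n=t_j\theta$ and $k>n$. If $x_k=t_j\theta'$ lies in the same layer, then
$$\langle x_n-x_k,\theta\rangle=\frac{t_j}2\|\theta-\theta'\|^2\ge\varepsilon_j.$$
If $x_k$ lies in a later layer, then $\langle x_n-x_k,\theta\rangle\ge t_j-t_{j+1}=\varepsilon_j$. In both cases $\langle x_n-x_k,v_n\rangle\ge\|v_n\|^2$. Since also $\|x_n-u\|\le\delta$, the sequence is an orbit.

For (i), let $m=\lceil2n^{1/\sigma}\rceil\le3n^{1/\sigma}$ and $\varepsilon=\delta/(6m)$. Put $\varepsilon_j=\varepsilon$ for $j\le2m$ and $\varepsilon_j=2^{2m-j}\varepsilon$ for $j>2m$. The sum is $(2m+1)\varepsilon\le\delta/2$. For $j\le m$ we have $t_j\ge m\varepsilon$. By (5.2), the first $m$ layers contain at least $m(m/2)^{\sigma-1}\ge n$ points. By (5.1), each of these points has residual $\varepsilon$ and objective gap at least $m\varepsilon^2=\delta\varepsilon/6$. This proves (i).

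For (ii), take $\varepsilon_j=c/(j\log^2(j+1))$ with $c>0$ small enough. Then $\varepsilon_{2j}\ge\varepsilon_j/8$, so
$$t_j\ge\frac{j\varepsilon_j}8,\qquad\sum_{i>j}\varepsilon_i^2\ge\frac{j\varepsilon_j^2}{64}.$$
The $j$th layer thus contains at least $(j/16)^{\sigma-1}$ points. At each of them, both the residual and the objective gap are at least $c'/(j\log^4(j+1))$, where $c'>0$ does not depend on $j$. Both series in (ii) are therefore bounded below by a positive multiple of
$$\sum_j\frac{j^{\sigma-1-\tau}}{\log^{4\tau}(j+1)},$$
which diverges for $\tau<\sigma$. □

These results show that the positive asymptotic error allowed by Theorem 1.1 occurs only in infinite dimensions, and only when the errors fail to be relatively compact. In dimension $N$, a fixed tolerance permits arbitrary accuracy, and the best of the first $n$ objective gaps has worst-case order $n^{-2/(N+1)}$.
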